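\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\diff}{\mathrm d}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{Optimal Sample Complexity and Exact Policy Sampling for Entropy-Regularized Markov Decision Processes}
\author{Claude}
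\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic problem in simulation-based planning is to estimate the optimal Q-function of a Markov decision process (MDP) at one point, at a cost that does not grow with the state and action spaces. For entropy-regularized MDPs on Polish spaces, Meunier, Reisinger and Zhang reached accuracy $\varepsilon$ with $\cO(\varepsilon^{-\kappa})$ expected queries to a generative model, for an exponent $\kappa>2$ and under a smallness condition on the discount factor.

We remove this condition and determine the minimax sample complexity. If $\tau$ is the regularization parameter and discounted costs lie in $[\alpha,\beta]$, then for small $\varepsilon$ and failure probability $\delta$ it equals
\[
\min(\tau,\beta-\alpha)^2\,e^{(\beta-\alpha)/\tau}\,\varepsilon^{-2}\log(1/\delta),
\]
up to factors that depend \emph{only on the discount factor}. The upper bound comes from a bounded and \emph{unbiased} estimator of the optimal Q-function with finite expected cost, which combines a multilevel rejection sampler with a subcritical branching process. The same construction draws actions \emph{exactly} from the optimal policy.
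\end{abstract}

\section{Introduction}

An agent that controls a Markov decision process (MDP) often needs the optimal Q-function only at its current state. If it has a generative model, that is, an oracle returning the cost and a random successor of any state-action pair, it can estimate this value by simulating possible futures. The number of queries it needs is its sample complexity.

The value of a \emph{fixed} policy is an expectation, so Monte Carlo (MC) averaging finds it to accuracy $\varepsilon$ with $\cO(\varepsilon^{-2})$ queries on any state and action spaces. The \emph{optimal} value alternates expectations with nonlinear operations infinitely many times, and the known rates are slower. With entropy regularization and finitely many actions, rates $\tilde\cO(\varepsilon^{-4})$ and $\tilde\cO(\varepsilon^{-3})$ are proved in \cite{grill} and \cite{dam}. For general action spaces, Meunier, Reisinger and Zhang \cite{mrz} obtain a polynomial rate by multilevel Monte Carlo (MLMC), provided that the discount factor is small enough.

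We show that in an entropy-regularized MDP the optimal value can be estimated at the plain MC rate $\cO(\varepsilon^{-2})$, with no logarithmic loss, \emph{for every discount factor and on arbitrary Polish spaces}. We also find the sharp dependence of the constant on the regularization parameter and on the range of the costs.

\subsection{Outline of Main Results}

We begin with an informal account. Formal statements are in Section~\ref{sec:main}.

\paragraph{Entropy-Regularized MDPs.}
Let $\cS$ and $\cA$ be the state and action spaces, $P$ the transition kernel, $c$ a cost with values in $[c_{\min},c_{\max}]$, and $\gamma\in[0,1)$ the discount factor. Given a reference measure $\mu\in\cP(\cA)$ and $\tau>0$, the agent minimizes
\[
\E\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\operatorname{KL}(\pi(\cdot|s_t)\,|\,\mu)\big)
\]
over policies $\pi$. By dynamic programming \cite[Appendix B]{kerimkulov}, the optimal Q-function is the unique bounded solution of
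\begin{equation}\label{eq:bellman}
Q^\star=c+\gamma PTQ^\star,\qquad TQ(s)\coloneqq-\tau\log\int_\cA e^{-Q(s,a)/\tau}\mu(\diff a),
\end{equation}
where $PV(s,a)\coloneqq\int V(s')P(\diff s'|s,a)$. The optimal value function and policy are
\[
V^\star=TQ^\star,\qquad \pi^\star(\diff a|s)=e^{(V^\star(s)-Q^\star(s,a))/\tau}\mu(\diff a).
\]
Our bounds are expressed through
\begin{equation}\label{eq:constants}
\begin{gathered}
H\coloneqq\frac1{1-\gamma},\qquad \alpha\coloneqq Hc_{\min},\qquad \beta\coloneqq Hc_{\max},\\
\lambda\coloneqq\frac{\beta-\alpha}{\tau},\qquad L\coloneqq e^{\lambda},\qquad \sigma\coloneqq\min(\tau,\beta-\alpha).
\end{gathered}
\end{equation}

\paragraph{A Branching Estimator for Small Costs.}
If we expand $T$ in a power series and sample one term, then \eqref{eq:bellman} becomes a random recursion. For small costs this recursion is a subcritical branching process. It therefore stops, and it returns a bounded unbiased estimate of $Q^\star$ (Theorem~\ref{thm:branching}).

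For general costs, let $\bar Q$ be a deterministic function that is uniformly close to $Q^\star$. The difference $Q^\star-\bar Q$ solves an equation of the form \eqref{eq:bellman}, in which the cost is the Bellman residual of $\bar Q$ and the reference measure is the Gibbs policy of $\bar Q$. The residual is small, so the branching estimator applies. The difficulty is that on a general state space no such $\bar Q$ can be computed from finitely many queries.

\paragraph{A Multilevel Rejection Sampler.}
We never compute $\bar Q$. We design a randomized test that accepts or rejects an action, and we \emph{define} $\bar Q$ through the logarithm of its acceptance probability. This function is deterministic, and repeating the test samples its Gibbs policy exactly. The test passes through nested intervals of decreasing width and discards most actions while the intervals are wide and cheap to compute. We prove that $\bar Q$ is uniformly accurate (Theorem~\ref{thm:accuracy}). We also prove that the factor $L$, which is the cost of a single rejection sampling step, is paid \emph{once} for the whole recursion (Theorem~\ref{thm:cost}).

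\paragraph{Optimal Sample Complexity.}
Together the two constructions give the following results, where $\Gamma=\exp(\cO(H\log^2(2H)))$ depends only on $\gamma$.
\begin{itemize}
\item With at most $\Gamma L$ expected queries, one obtains a bounded unbiased estimate of $Q^\star(s,a)$ with variance at most $\sigma^2$. Accuracy $\varepsilon$ therefore costs $\cO(\Gamma\sigma^2L\varepsilon^{-2})$ queries (Theorem~\ref{thm:main}).
\item With at most $\Gamma L$ expected queries, one obtains an action with law exactly $\pi^\star(\cdot|s)$ (Theorem~\ref{thm:main}). Sampling from an estimated policy is listed as future work in \cite{mrz}.
\item In the worst case, every algorithm needs $\Omega(\gamma^2\sigma^2L\varepsilon^{-2})$ queries for the first task and $L-1$ queries for the second (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab:summary} compares these bounds with earlier ones. We do not determine the optimal dependence on $\gamma$; see Remark~\ref{rem:gap}.

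\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Action space} & \textbf{Discount factor} & \textbf{Complexity}\\
\midrule
Grill et al.\ \cite{grill} & fixed finite set & any & $\tilde\cO(\varepsilon^{-4})$\\
Dam \cite{dam} & fixed finite set & any & $\tilde\cO(\varepsilon^{-3})$\\
Meunier et al.\ \cite{mrz} & Polish & $\gamma L_{\rm BG}<1$ & $\cO(\varepsilon^{-\kappa})$, $\kappa>2$\\
\midrule
Theorem~\ref{thm:main} & Polish & any & $\cO(\Gamma\sigma^2L\varepsilon^{-2})$\\
Theorem~\ref{thm:lower} & large finite set & any & $\Omega(\gamma^2\sigma^2L\varepsilon^{-2})$\\
\bottomrule
\end{tabular}
\caption{Queries needed to estimate one optimal value. $L_{\rm BG}$ is the Lipschitz constant of the stochastic Bellman operator in \cite[Theorem 2.6]{mrz}. The hidden constants depend on the model parameters in the first three rows and are universal in the last two.}
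\label{tab:summary}
\end{table}

\subsection{Most Related Works}

\paragraph{Monte Carlo Planning in Regularized MDPs.}
The closest work is \cite{mrz}, whose model we adopt. Its main theorem combines multilevel fixed-point iteration \cite{giles,beck} with the unbiased estimator of Blanchet and Glynn \cite{blanchet}. It assumes $\gamma L_{\rm BG}<1$, which is verified there for small $\gamma$. Its exponent is $\kappa=\log(MC_{\rm num})/\log(1/\Lambda_M)$, where $M$ is a sample size, $C_{\rm num}>1$ and $M^{-1/2}<\Lambda_M<1$. Thus $\kappa>2$ for every $M$.

For finite action sets, Grill et al.\ \cite{grill} linearize the Bellman operator around a rough estimate and follow one action drawn from the associated Gibbs policy. Dam \cite{dam} adds a quadratic term, estimated by a product of independent samples. He also derives the exponent $2+2/(p-1)$ for planners of this type whose Taylor remainder has order $p$. Our correction step continues their idea to all orders. Their constants depend on the number of actions and can be much smaller than $L$ when that number is small. They also treat settings that we do not, namely games in \cite{grill} and optimal-transport regularizers in \cite{dam}.

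\paragraph{Monte Carlo Planning without Regularization.}
Guarantees independent of the state space go back to sparse sampling \cite{kearns}, and Beck et al.\ \cite{beck} prove polynomial bounds for finite action sets. For Lipschitz models on a cube, Belomestny determines the logarithm of the minimax cost up to constant factors \cite{belomestny1}. He also shows that the cost is $\varepsilon^{-2+o(1)}$ when the kernel has a known modulus of continuity in total variation, and that the exponent can exceed $2$ otherwise \cite{belomestny2}. We assume no continuity of $P$ or $c$.

\paragraph{Unbiased Estimation and Exact Simulation.}
Syed and Wang \cite{syed} attain the MC rate for smooth nested expectations of \emph{fixed} depth. Branching representations of nonlinear equations are classical \cite{mckean,lejan,henry} and typically need small data or short horizons, as does our Theorem~\ref{thm:branching}. The equation for $Q^\star-\bar Q$ is a form of reward shaping \cite{ng}; see \cite{adamczyk} for such identities under entropy regularization.

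We use several known simulation tools: Bernoulli factories \cite{keane,nacu}, the series for a fractional power of a probability \cite{mendo}, and the Poisson estimator of an exponential \cite{beskos}. Reading a log-probability from a waiting time is the idea of inverse binomial sampling \cite{opheusden}, and screening proposals by cheap approximations is the idea of delayed acceptance \cite{christen}. Dughmi et al.\ \cite{dughmi} sample exactly from a finite Gibbs distribution whose energies are unknown expectations, which is a one-step version of our sampling problem. What we add is the nested-interval sampler, its use to define a uniformly accurate baseline, and the resulting sharp bounds at infinite horizon.

\subsection{Notation and Paper Structure}

We write $B_b(\mathcal X)$ for the bounded Borel functions on $\mathcal X$, $\cP(\mathcal X)$ for the probability measures on $\mathcal X$, and $\cP(\mathcal X|\mathcal Y)$ for the kernels from $\mathcal Y$ to $\mathcal X$. Empty sums equal $0$ and empty products equal $1$. The letter $C$ denotes a universal constant that may change from line to line. A $p$-coin is a Bernoulli variable with mean $p$.

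A random variable $X$ is \emph{$v$-sub-Gaussian} if $\E e^{t(X-\E X)}\le e^{vt^2/2}$ for all $t\in\R$. Its variance is then at most $v$, and the parameters add for independent sums. By Hoeffding's lemma, a variable with values in an interval of length $l$ is $l^2/4$-sub-Gaussian.

Section~\ref{sec:main} defines the estimators and states the results. Section~\ref{sec:branching} analyzes the branching estimator. Sections~\ref{sec:error} and~\ref{sec:complexity} prove the error and complexity bounds, and Section~\ref{sec:lower} proves the lower bounds. Two technical lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Main Results}\label{sec:main}

\subsection{Formulation of Regularized MDPs}

We use the following two assumptions throughout.

\begin{assumption}\label{ass:data}
The spaces $\cS$ and $\cA$ are Polish, $P\in\cP(\cS|\cS\times\cA)$, $\mu\in\cP(\cA)$, $\gamma\in[0,1)$ and $\tau>0$. The cost $c$ is Borel with values in $[c_{\min},c_{\max}]$, where $c_{\min}<c_{\max}$.
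\end{assumption}

\begin{assumption}\label{ass:oracle}
An algorithm knows $\gamma,\tau,c_{\min},c_{\max}$ and can make two kinds of \emph{query}. It can draw an action from $\mu$, or it can submit a pair $(s,a)$ and receive $c(s,a)$ together with a draw from $P(\cdot|s,a)$. Each query uses fresh randomness. Arithmetic and auxiliary uniform random variables are free.
\end{assumption}

The \emph{sample complexity} of a procedure is its expected number of queries, maximized over its input, which is a state or a state-action pair. Distinct calls to a procedure always use independent randomness. Since the spaces are Polish, all our procedures can be realized as Borel functions of the input and of an i.i.d.\ uniform sequence. The means of their bounded outputs are therefore Borel functions of the input.

We often use \emph{Wald's bound}. Suppose that a procedure calls a subroutine $N$ times, that the decision to make each call depends only on the past, and that each call has conditional expected cost at most $W$. Then these calls cost at most $\sum_{i\ge1}\PP(N\ge i)W=W\,\E N$ in expectation. The cost of a call may be correlated with its output.

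Replacing $c$ by $(c-c_{\min})/\tau$ and $\tau$ by $1$ turns $Q^\star$ into $(Q^\star-\alpha)/\tau$, does the same to $V^\star$, and leaves $\pi^\star$ unchanged. Except in the statements of Theorems~\ref{thm:main} and~\ref{thm:lower} and the remarks on them, we therefore assume
\begin{equation}\label{eq:normalization}
\tau=1,\quad 0\le c\le\lambda/H,\qquad\text{so that}\qquad 0\le Q^\star,V^\star\le\lambda,\quad\sigma=\min(1,\lambda).
\end{equation}

\subsection{A Branching Estimator and Its Sample Complexity}

We first treat small costs, allowing the reference measure to depend on the state. For $\nu\in\cP(\cA|\cS)$ and $r\in B_b(\cS\times\cA)$, consider
\begin{equation}\label{eq:small}
D=r+\gamma PT_\nu D,\qquad T_\nu D(s)\coloneqq-\log\int_\cA e^{-D(s,a)}\nu(\diff a|s).
\end{equation}
Like $T$, the operator $T_\nu$ is monotone and commutes with the addition of constants. It is thus nonexpansive in the supremum norm, and \eqref{eq:small} has a unique solution $D\in B_b(\cS\times\cA)$.

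\begin{definition}[Branching Estimator]\label{def:branching}
Let $0<b\le1/(8H)$ and let $\hat r$ be a procedure estimating $r$. Set
\[
u\coloneqq e^b-1,\qquad\psi\coloneqq-\log(1-u),\qquad b'\coloneqq\Big(1-\frac1{2H}\Big)b,\qquad p\coloneqq\frac{\gamma\psi}{b'}.
\]
The procedures $\hat D$ and $\Pi$ call each other as follows.
\begin{itemize}
\item $\hat D(s,a)$ calls $\hat r(s,a)$ and tosses a $p$-coin. If the coin shows $0$, it returns $\hat r(s,a)$. Otherwise it draws $S\sim P(\cdot|s,a)$ and returns $\hat r(s,a)+b'\,\Pi(S)$.
\item $\Pi(s)$ draws independent positive integers $K,J_1,J_2,\ldots$ with
\[
\PP(K=k)=\frac{u^k}{k\psi},\qquad\PP(J_i=j)=\frac{b^j}{j!\,u},
\]
and independent actions $A_1,\dots,A_K\sim\nu(\cdot|s)$. Using independent calls $\hat D^{(i,l)}$ to $\hat D$, it returns
\[
\prod_{i=1}^K\Big[(-1)^{J_i+1}\prod_{l=1}^{J_i}\frac{\hat D^{(i,l)}(s,A_i)}{b}\Big].
\]
\end{itemize}
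\end{definition}

\begin{theorem}\label{thm:branching}
Let $0<b\le1/(8H)$ and $W\ge1$. Suppose that $\E\hat r=r$ and $|\hat r|\le b/(2H)$, and that both $\hat r$ and a sampler for $\nu$ have sample complexity at most $W$. Then $p<1$, and the following hold.
\begin{enumerate}[(i)]
\item The procedures $\hat D$ and $\Pi$ stop almost surely, and
\[
\E\hat D=D,\quad|\hat D|\le b,\qquad\E[\psi\Pi]=T_\nu D,\quad|\psi\Pi|\le2b.
\]
\item There is a procedure that, given $s$, draws an action exactly from the probability measure proportional to $e^{-D(s,a)}\nu(\diff a|s)$.
\end{enumerate}
Each of these three procedures has sample complexity at most $18HW$.
\end{theorem}

We prove this in Section~\ref{sec:branching}. If $\lambda\le1/(16H)$, the theorem applies directly to \eqref{eq:bellman}, with $\nu=\mu$, $\hat r=c$, $b=2\lambda$ and $W=1$. The next subsection reduces the remaining case to Theorem~\ref{thm:branching}.

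\subsection{A Multilevel Rejection Sampler and Its Sample Complexity}\label{sec:sampler}

\subsubsection{Formulation of the Sampler}

The sampler needs two ways of transforming an estimator without creating bias. Both follow from the Bernoulli factory theorem of Nacu and Peres \cite{nacu}; see Appendix~\ref{app:lemmas}.

\begin{lemma}[Range reduction]\label{lem:range}
There is a universal constant $C_1\ge1$ with the following property. For all $0<B'\le B$ there is an algorithm that, given i.i.d.\ copies of any $X$ with $|X|\le B$ and $|\E X|\le B'/2$, returns $Y$ with $|Y|\le B'$ and $\E Y=\E X$. It uses at most $(2B/B')^{C_1}$ copies in expectation.
\end{lemma}

\begin{lemma}[Bounded logarithm]\label{lem:log}
There is a universal constant $C_2\ge1$ with the following property. For every $\Delta\ge1$ there is an algorithm that, given i.i.d.\ copies of a variable $F$ with
\[
\PP(F=j)=e^{-d}(1-e^{-d})^j,\qquad j=0,1,2,\ldots,
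\]
for an unknown $d\in[0,\Delta]$, returns $Y\in[-\Delta,2\Delta]$ with $\E Y=d$. It uses at most $C_2$ copies in expectation.
\end{lemma}

For the rest of Section~\ref{sec:sampler}, let $\lambda>1/(16H)$. Define the interval widths and their decrements by
\[
\rho\coloneqq1-\frac1{4H},\qquad g_k\coloneqq\lambda\rho^k,\qquad h_k\coloneqq g_k-g_{k+1}=\frac{g_k}{4H},\qquad k\ge-1.
\]
Let $n\ge1$ be the first index with $g_n\le1/(64H^2)$, and set
\begin{equation}\label{eq:parameters}
\Delta_k\coloneqq\frac{g_k}{g_n},\qquad v\coloneqq\frac{g_n^2}{384H^3},\qquad m_k\coloneqq\Big\lceil\frac{9H\Delta_k^3}{v}\Big\rceil,\qquad0\le k\le n.
\end{equation}
None of these parameters depends on a target accuracy. Below, $x$ denotes either a state $s$ or a pair $(s,a)$.

\begin{definition}[Multilevel Rejection Sampler]\label{def:sampler}
Put $\ell_0\coloneqq0$. For $k=1,\dots,n$, define the following in order.
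\begin{enumerate}[(a)]
\item \emph{Stage estimate.} Using fresh draws $S_{i,l}\sim P(\cdot|s,a)$ and independent calls to the procedures $\hat d_i$ of step (d), let
\begin{equation}\label{eq:y}
y_k(s,a)\coloneqq c(s,a)+\gamma\sum_{i=1}^{k-2}\frac1{m_i}\sum_{l=1}^{m_i}\hat d_i(S_{i,l})-h_k.
\end{equation}
\item \emph{Nested interval.} Let $\ell_k(s,a)$ be the point of $[\ell_{k-1}(s,a),\,\ell_{k-1}(s,a)+h_{k-1}]$ nearest to $y_k(s,a)$. Thus $[\ell_k,\ell_k+g_k]\subseteq[\ell_{k-1},\ell_{k-1}+g_{k-1}]$.
\item \emph{Trial.} A level-$k$ trial at $(s,a)$ queries $c(s,a)$, draws an independent exponential variable $\mathcal E$ with mean $1$, and computes $\ell_1(s,a),\dots,\ell_k(s,a)$ one at a time. As soon as $\ell_j(s,a)>\mathcal E$, it stops and is \emph{rejected at stage $j$}. If this never happens, it is \emph{accepted}. A level-$k$ trial at $s$ draws $A\sim\mu$ and performs a level-$k$ trial at $(s,A)$.
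\item \emph{Run and increment.} A level-$k$ run at $x$ performs independent level-$k$ trials at $x$ until one is accepted. It records the number $F$ of trials rejected at stage $k$, not counting those rejected earlier. The procedure $\hat d_k(x)$ applies Lemma~\ref{lem:log}, with $\Delta=\Delta_k$, to the values of $F$ from independent level-$k$ runs at $x$.
\end{enumerate}
\end{definition}

The sampler determines the \emph{deterministic} functions and policies
\begin{equation}\label{eq:Qk}
Q_k(s,a)\coloneqq-\log\E e^{-\ell_k(s,a)},\qquad V_k\coloneqq TQ_k,\qquad\pi_k(\diff a|s)\coloneqq e^{V_k(s)-Q_k(s,a)}\mu(\diff a).
\end{equation}
In particular, $Q_0=0$, $V_0=0$ and $\pi_0=\mu$. We write $U_k(x)$ for $V_k(s)$ if $x=s$ and for $Q_k(s,a)$ if $x=(s,a)$, and we define $U^\star(x)$ likewise. Lemma~\ref{lem:distribution} shows that Definition~\ref{def:sampler} is well posed, that $\hat d_k$ is unbiased for $U_k-U_{k-1}$, and that a level-$k$ run at $s$ samples $\pi_k(\cdot|s)$.

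\subsubsection{Error Bounds}

Although $Q_k$ is never evaluated, it approximates $Q^\star$ at every point.

\begin{theorem}\label{thm:accuracy}
Let $\eta\coloneqq h_n/2$. For $0\le k\le n$,
\begin{equation}\label{eq:accuracy}
U^\star-g_k-\eta\le U_k\le U^\star+\eta.
\end{equation}
Consequently, the Bellman residual $r_k\coloneqq c+\gamma PV_k-Q_k$ satisfies $\|r_k\|_\infty\le2g_k$.
\end{theorem}

We prove this in Section~\ref{sec:error}.

\subsubsection{Sample Complexity}

\begin{theorem}\label{thm:cost}
There is a constant $\Gamma_0$, with $1\le\Gamma_0\le\exp(CH\log^2(2H))$, such that the sample complexity $W_k$ of a level-$k$ run satisfies
\[
W_k\le\Gamma_0\,L\,e^{-g_k},\qquad1\le k\le n.
\]
\end{theorem}

\begin{remark}[Why $L$ appears once]
Because the intervals are nested, a level-$k$ run reaches stage $j$ at most $e^{g_{j-1}-g_k}$ times on average. Stage $j$ calls runs of level $i\le j-2$, whose cost is of order $Le^{-g_i}$. The product is $Le^{-g_k}\cdot e^{g_{j-1}-g_i}$. The sum in \eqref{eq:y} stops two levels down so that the second factor is at most $e^{-h_i}$. This gain outweighs the sample size $m_i$ on all but $\cO(H\log(2H))$ levels, however large $\lambda$ is.
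\end{remark}

To apply Theorem~\ref{thm:branching}, we need an estimator of $r_n$ that is small on every execution, and not only in mean.

\begin{proposition}\label{prop:residual}
There is a procedure $\hat r_n$ with $\E\hat r_n=r_n$ and $|\hat r_n|\le1/(16H^2)$ whose sample complexity is at most $\exp(CH\log^2(2H))\,L$.
\end{proposition}

Both results are proved in Section~\ref{sec:complexity}.

\subsection{The Unbiased Estimator and Its Sample Complexity}

\begin{definition}[Unbiased Estimator]\label{def:final}
If $\lambda\le1/(16H)$, put $n=0$, $Q_0=V_0=0$, $\pi_0=\mu$, $\hat r_0=r_0=c$ and $b=2\lambda$. Otherwise take $n$, $\pi_n$ and $\hat r_n$ from Section~\ref{sec:sampler} and put $b=1/(8H)$. Let $\hat D$ and $\Pi$ be as in Definition~\ref{def:branching}, with $\nu=\pi_n$ and $\hat r=\hat r_n$. Using independent calls, set
\begin{equation}\label{eq:X}
X(x)\coloneqq\sum_{k=1}^n\frac1{m_k}\sum_{l=1}^{m_k}\hat d_k^{(l)}(x)+
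\begin{cases}\hat D(s,a)&\text{if }x=(s,a),\\ \psi\,\Pi(s)&\text{if }x=s.\end{cases}
\end{equation}
Let $\bar X(x)$ be the average of $20$ independent copies of $X(x)$. In the original units, the estimators are $\hat Q(s,a)\coloneqq\alpha+\tau\bar X(s,a)$ and $\hat V(s)\coloneqq\alpha+\tau\bar X(s)$.
\end{definition}

We can now state the main theorem. Recall that $L=e^{(\beta-\alpha)/\tau}$ and $\sigma=\min(\tau,\beta-\alpha)$.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ such that the following hold under Assumptions~\ref{ass:data} and~\ref{ass:oracle}, with $\Gamma\coloneqq\exp(C_0H\log^2(2H))$, for all $(s,a)\in\cS\times\cA$.
\begin{enumerate}[(i)]
\item The estimator $\hat Q(s,a)$ is bounded and $\sigma^2$-sub-Gaussian, and $\E\hat Q(s,a)=Q^\star(s,a)$. Its sample complexity is at most $\Gamma L$.
\item For $0<\varepsilon\le\sigma$, the average of $\lceil\sigma^2/\varepsilon^2\rceil$ independent copies of $\hat Q(s,a)$ has $L^2$ error at most $\varepsilon$ and sample complexity at most $2\Gamma\sigma^2L\varepsilon^{-2}$.
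\item For $0<\varepsilon\le\sigma$ and $0<\delta\le1/2$, there is an estimator that is within $\varepsilon$ of $Q^\star(s,a)$ with probability at least $1-\delta$ and that, on every execution, makes at most
\[
720\,\Gamma\,\sigma^2L\,\varepsilon^{-2}\log(1/\delta)\quad\text{queries.}
\]
\item An action with law exactly $\pi^\star(\cdot|s)$ can be drawn with sample complexity at most $\Gamma L$.
\end{enumerate}
Statements (i)--(iii) also hold for $\hat V(s)$ and $V^\star(s)$.
\end{theorem}

We prove this in Section~\ref{sec:proof-main}. Part (ii) uses the same error criterion and cost measure as \cite[Theorem 2.6]{mrz}. It removes the hypothesis $\gamma L_{\rm BG}<1$ and lowers the exponent to $2$. By part (iv), an agent can act exactly optimally with a bounded expected number of queries per decision.

\begin{remark}[Random costs]
In \cite{grill,dam} the oracle returns a random cost $z\in[c_{\min},c_{\max}]$ with mean $c(s,a)$. For $\gamma>0$ this reduces to our model. Append the last observed $z$ to the state and charge the deterministic cost $z/\gamma$ at $(s,z)$. By \eqref{eq:bellman}, the new optimal Q-function is $z/\gamma+Q^\star(s,a)$, and the optimal policy is unchanged. Theorem~\ref{thm:main} then applies with $\beta-\alpha$ replaced by $(\beta-\alpha)/\gamma$. In particular, the rate $\varepsilon^{-2}$ also holds for the entropy-regularized MDPs of those papers.
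\end{remark}

\subsection{Lower Bounds}

The \emph{worst-case sample complexity} of an algorithm is the supremum of its sample complexity over all MDPs with given $\gamma,\tau,c_{\min},c_{\max}$. The algorithm may be adaptive, may know $\cS$, $\cA$ and $\mu$, and may query any pair. It must stop almost surely.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, $\tau>0$ and $c_{\min}<c_{\max}$.
\begin{enumerate}[(i)]
\item Let $0<\varepsilon\le\gamma\sigma/40$ and $0<\delta\le1/8$. If an algorithm estimates $Q^\star(s,a)$ to within $\varepsilon$ with probability at least $1-\delta$ for every MDP and input, then its worst-case sample complexity is at least
\[
\frac{\gamma^2}{3200}\,\sigma^2L\,\varepsilon^{-2}\log(1/\delta).
\]
\item If an algorithm samples exactly from $\pi^\star(\cdot|s)$ for every MDP and input, then its worst-case sample complexity is at least $L-1$.
\end{enumerate}
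Both bounds hold already for deterministic MDPs with four states and finite action spaces of unrestricted size.
\end{theorem}

We prove this in Section~\ref{sec:lower}. An $L^2$ error of $\varepsilon$ implies accuracy $3\varepsilon$ with probability at least $8/9$, so part (i) also shows that Theorem~\ref{thm:main}(ii) is sharp.

\begin{remark}[Dependence on the discount factor]\label{rem:gap}
Theorems~\ref{thm:main}(iii) and~\ref{thm:lower}(i) agree in $\varepsilon$, $\delta$, $\tau$ and $\beta-\alpha$ simultaneously. They differ by a factor of order $\Gamma/\gamma^2$, and we do not know whether $\Gamma$ can be made polynomial in $H$. The total cost must in any case grow exponentially in $H$ when $\tau$ and the cost range are fixed, because $\log L=H(c_{\max}-c_{\min})/\tau$. Our constants are large, and we make no claim about practical performance.
\end{remark}

\section{Analysis of the Branching Estimator}\label{sec:branching}

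\begin{proof}[Proof of Theorem~\ref{thm:branching}]
\emph{Termination.} Let $\chi\coloneqq e^b/(2-e^b)$. Since $1/\chi=2e^{-b}-1\ge1-2b\ge1-1/(4H)$, we have $\chi\le4/3$. The expected number of direct calls from $\Pi$ to $\hat D$ is
\[
\mathfrak m\coloneqq\E K\;\E J_1=\frac{u}{(1-u)\psi}\cdot\frac{be^b}{u}=\frac{b\chi}{\psi}.
\]
From $\psi\ge u\ge b$ we get $\mathfrak m\le4/3$. From $\mathfrak m\ge1$ we get $\psi\le b\chi\le2b$. Applying $1-2z\le(1-z)^2$ with $z=1/(2H)$ and then with $z=1/(4H)$ gives
\[
p\le p\,\mathfrak m=\frac{\gamma\chi}{1-\frac1{2H}}\le\frac{1-\frac1H}{(1-\frac1{2H})(1-\frac1{4H})}\le1-\frac1{4H}.
\]
The laws of the coin, of $K$ and of the $J_i$ do not depend on the input. The calls to $\hat D$ therefore form a Galton--Watson tree with mean offspring $p\,\mathfrak m$. This tree has at most $4H$ nodes in expectation and is almost surely finite.

\emph{Range and mean.} If the children of a node return values in $[-b,b]$, then $|\Pi|\le1$ and $|\hat D|\le b/(2H)+b'=b$ at that node. Induction from the leaves gives $|\hat D|\le b$ and $|\psi\Pi|\le2b$.

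Let $\bar D\coloneqq\E\hat D$, so that $|\bar D|\le b$. Given $K$ and $(J_i,A_i)_{i\le K}$, the calls made by $\Pi(s)$ are independent. Hence, given $K$, the $K$ brackets in the definition of $\Pi(s)$ are independent, each with mean
\[
\frac1u\int_\cA\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}\bar D(s,a)^j\,\nu(\diff a|s)=\frac zu,\qquad z\coloneqq1-\int_\cA e^{-\bar D(s,a)}\nu(\diff a|s).
\]
Since $|z|\le u<1$,
\[
\psi\,\E\Pi(s)=\sum_{k\ge1}\frac{u^k}{k}\Big(\frac zu\Big)^k=-\log(1-z)=T_\nu\bar D(s).
\]
As $pb'=\gamma\psi$, it follows that $\bar D=r+\gamma PT_\nu\bar D$. Uniqueness for \eqref{eq:small} yields $\bar D=D$, which proves (i).

\emph{Cost.} The tree is generated independently of the randomness in the queries and subroutines, so we may condition on it. Each node calls $\hat r$ once and draws at most one transition. Each draw from $\nu$ is passed to at least one child of its own, so there are no more such draws than nodes. Thus $\hat D$ has sample complexity at most $4H(2W+1)\le12HW$. That of $\Pi$ is at most $\mathfrak m(W+12HW)\le18HW$.

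\emph{Exact sampling.} Draw $A\sim\nu(\cdot|s)$ and an independent Poisson variable $N$ with mean $2b$. Accept $A$ with probability
\[
\prod_{l=1}^N\frac{b-\hat D^{(l)}(s,A)}{2b}\in[0,1],
\]
and start again upon rejection. Given $A=a$, the acceptance probability is
\[
\E\Big[\Big(\frac{b-D(s,a)}{2b}\Big)^N\Big]=e^{-b-D(s,a)}\ge e^{-2b}\ge\frac34.
\]
The accepted action therefore has the law stated in (ii). One attempt costs at most $W+2b\cdot12HW\le4W$ in expectation, so Wald's bound gives sample complexity at most $6W$.
\end{proof}

\section{Proofs of Error Bounds for the Multilevel Sampler}\label{sec:error}

We first record some properties of the parameters. Since $3/4\le\rho\le e^{-1/(4H)}$ and $\Delta_k=\rho^{k-n}$,
\begin{equation}\label{eq:facts}
\frac1{128H^2}\le g_n\le\frac1{64H^2},\qquad\sum_{k=0}^n\frac1{\Delta_k}\le4H,\qquad n-k\le4H\log\Delta_k.
\end{equation}
In particular, $1/g_n$, $1/h_n$ and $1/v$ are at most $(2H)^C$. The choice of $m_k$ gives
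\begin{equation}\label{eq:proxy}
\sum_{k=1}^n\frac{(3\Delta_k)^2}{4m_k}\le\frac v{4H}\sum_{k=1}^n\frac1{\Delta_k}\le v,\qquad m_k\le\frac{10H\Delta_k^3}{v}.
\end{equation}
Finally, $\rho^2\ge1-1/(2H)$ and $\gamma\le(1-1/(2H))^2$, so
\begin{equation}\label{eq:slack}
\gamma g_{k-2}\le\Big(1-\frac1{2H}\Big)g_k=g_k-2h_k,\qquad k\ge1.
\end{equation}

\subsection{Distributional Properties of the Sampler}

\begin{lemma}\label{lem:distribution}
Put $V_{-1}\coloneqq0$. For $1\le k\le n$, the level-$k$ procedures of Definition~\ref{def:sampler} stop almost surely and have the following properties.
\begin{enumerate}[(i)]
\item The variable $y_k(s,a)$ is $v$-sub-Gaussian, and $\E y_k=c+\gamma PV_{k-2}-h_k$.
\item For $0\le j\le k$, we have $0\le U_k-U_j\le g_j-g_k$.
\item For $0\le j\le k$, a level-$k$ trial at $x$ survives its first $j$ stages with probability $e^{-U_j(x)}$. The action accepted by a level-$k$ run at $s$ has law $\pi_k(\cdot|s)$.
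\item We have $\hat d_k\in[-\Delta_k,2\Delta_k]$ and $\E\hat d_k=U_k-U_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. By (iv) at lower levels, the terms $\hat d_i(S_{i,l})$ in \eqref{eq:y} are independent, lie in intervals of length $3\Delta_i$, and have means $P(V_i-V_{i-1})(s,a)$. These means telescope. Hoeffding's lemma and \eqref{eq:proxy} then give (i).

By construction, $0\le\ell_k-\ell_j\le g_j-g_k$ on every execution. By \eqref{eq:Qk} the same bounds hold for $Q_k-Q_j$. They pass to $V_k-V_j$ because $T$ is monotone and commutes with the addition of constants. This proves (ii).

Since $\ell_j$ is nondecreasing in $j$, a trial at $(s,a)$ survives $j$ stages exactly when $\mathcal E\ge\ell_j(s,a)$. This event has probability $\E e^{-\ell_j(s,a)}=e^{-Q_j(s,a)}$, and integrating against $\mu$ gives $e^{-V_j(s)}$. A run at $s$ is therefore rejection sampling with proposal $\mu$ and acceptance probability $e^{-Q_k(s,\cdot)}$. This proves (iii). Every run stops almost surely, because $U_k\le\lambda$ by (ii).

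The trials of a run are i.i.d. Given that a trial survives $k-1$ stages, it is accepted with probability $e^{-d}$, where $d=U_k(x)-U_{k-1}(x)$. Thus $F$ has the geometric law of Lemma~\ref{lem:log}. By (ii), $0\le d\le h_{k-1}\le g_k\le\Delta_k$, and $\Delta_k\ge1$. Lemma~\ref{lem:log} therefore applies and gives (iv).
\end{proof}

\subsection{Analysis of the Uniform Error}

An inaccurate stage estimate can move all later intervals away from $Q^\star$. We control this effect through an exponential moment of the largest overshoot.

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
By \eqref{eq:normalization}, the bound \eqref{eq:accuracy} holds for $U_0$ and for $V_{-1}$. Let $1\le k\le n$ and assume it at all lower levels. Fix $(s,a)$ and omit it from the notation. For $1\le j\le k$, Lemma~\ref{lem:distribution}(i) and \eqref{eq:bellman} give
\[
\E y_j=Q^\star+\gamma P(V_{j-2}-V^\star)-h_j.
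\]
The induction hypothesis, \eqref{eq:slack} and $\eta\le h_j/2$ now imply
\[
Q^\star-g_j+\frac{h_j}2\le\E y_j\le Q^\star-\frac{h_j}2.
\]
Define the overshoot
\[
\zeta\coloneqq\max_{1\le j\le k}\Big(|y_j-\E y_j|-\frac{h_j}2\Big)^+.
\]
Then $y_j\le Q^\star+\zeta$ and $y_j+g_j\ge Q^\star-\zeta$ for all $j\le k$. The projection in Definition~\ref{def:sampler}(b) satisfies
\[
\ell_j\le\max(\ell_{j-1},y_j),\qquad\ell_j+g_j\ge\min(\ell_{j-1}+g_{j-1},\,y_j+g_j).
\]
Starting from $\ell_0\le Q^\star\le\ell_0+g_0$, we obtain
\[
Q^\star-g_k-\zeta\le\ell_k\le Q^\star+\zeta.
\]
Insert this in \eqref{eq:Qk} and use $\E e^{-\zeta}\ge1/\E e^{\zeta}$ to get
\[
Q^\star-g_k-\log\E e^\zeta\le Q_k\le Q^\star+\log\E e^\zeta.
\]

It remains to show that $\E e^\zeta-1\le\eta$. Let $t\coloneqq v^{-1/2}\ge1$. By convexity, $e^\zeta-1\le(e^{t\zeta}-1)/t$. By Lemma~\ref{lem:distribution}(i), $\E e^{t|y_j-\E y_j|}\le2\sqrt e$. Using also $e^{-z}\le1/(ez)$ for $z>0$, we find
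\[
\E e^\zeta-1\le\frac1t\sum_{j=1}^k\E e^{t(|y_j-\E y_j|-h_j/2)}\le\frac{2\sqrt e}{t}\sum_{j=1}^ke^{-th_j/2}\le3v\sum_{j=1}^k\frac1{h_j}.
\]
By \eqref{eq:facts}, $\sum_{j=1}^n1/h_j\le16H^2/g_n$. By \eqref{eq:parameters}, the right-hand side is then at most $48H^2v/g_n=g_n/(8H)=\eta$. This proves \eqref{eq:accuracy} for $Q_k$, and applying $T$ proves it for $V_k$.

Finally, $r_k=\gamma P(V_k-V^\star)-(Q_k-Q^\star)$. Both $\gamma P(V_k-V^\star)$ and $Q_k-Q^\star$ take values in $[-g_k-\eta,\eta]$. Hence $|r_k|\le g_k+2\eta\le2g_k$.
\end{proof}

\section{Proofs of Sample Complexities}\label{sec:complexity}

\subsection{Complexity of the Multilevel Sampler}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Once $c(s,a)$ is known, the expected cost of $y_j(s,a)$ is at most
\[
\sum_{i=1}^{j-2}m_i(1+C_2W_i)\le B_j\coloneqq2C_2\sum_{i=1}^{j-2}m_iW_i,
\]
by Lemma~\ref{lem:log}, Wald's bound and $W_i\ge1$. A trial at $x$ spends at most two queries on the action and its cost. It computes $y_j$, with fresh randomness, only if it survives $j-1$ stages. By Lemma~\ref{lem:distribution}(iii), a level-$k$ trial thus has expected cost at most $2+\sum_{j=1}^ke^{-U_{j-1}(x)}B_j$, and a run makes $e^{U_k(x)}$ trials on average. Wald's bound and Lemma~\ref{lem:distribution}(ii) yield
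\[
W_k\le2e^{g_0-g_k}+\sum_{j=1}^ke^{g_{j-1}-g_k}B_j.
\]
Put $w_k\coloneqq e^{g_k}W_k$ and recall that $e^{g_0}=L$. For $j\ge i+2$ we have $g_{j-1}-g_i\le-h_i$. Exchanging the two sums gives
\[
w_k\le2L+2C_2\sum_{i=1}^{k-2}m_iw_i\sum_{j=i+2}^ke^{g_{j-1}-g_i}\le2L+\sum_{i=1}^{k-1}a_iw_i,\qquad a_i\coloneqq2C_2m_i(n-i)e^{-h_i}.
\]
By induction on $k$ (the discrete Gronwall inequality), $w_k\le2L\prod_{i=1}^{k-1}(1+a_i)$.

We now bound this product independently of $n$. We have $m_i\le10H\Delta_i^3/v$ by \eqref{eq:proxy} and $n-i\le4H\Delta_i$ by \eqref{eq:facts}. Moreover, $e^{-h_i}\le5!/h_i^5=120/(h_n\Delta_i)^5$. Therefore
\[
a_i\le\frac G{\Delta_i}=G\rho^{n-i},\qquad G\coloneqq\frac{9600\,C_2H^2}{v\,h_n^5},\qquad 1\le G\le(2H)^C.
\]
Let $j_0\coloneqq\lceil4H\log G\rceil$, so that $G\rho^{j_0}\le1$. Then
\[
\log\prod_{i=1}^{n}(1+a_i)\le\sum_{j\ge0}\log(1+G\rho^j)\le j_0\log(1+G)+\sum_{j\ge0}\rho^j\le CH\log^2(2H).
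\]
The claim follows with $\Gamma_0\coloneqq2\prod_{i=1}^n(1+a_i)$.
\end{proof}

\subsection{Complexity of the Residual Estimator}

The residual is a sum of increments whose ranges are as large as $\Delta_1$. Reducing the range in one step would cost a power of $\lambda$. We avoid this loss by reducing it after each level, so that the most repetitions fall on the cheapest levels.

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
We construct procedures $\hat r_k$ with $\E\hat r_k=r_k$ and $|\hat r_k|\le4g_k$. Start with $\hat r_0\coloneqq c=r_0$. For $1\le k\le n$, draw $S\sim P(\cdot|s,a)$ and set
\[
\tilde r_k(s,a)\coloneqq\hat r_{k-1}(s,a)+\gamma\hat d_k(S)-\hat d_k(s,a).
\]
By Lemma~\ref{lem:distribution}(iv), $\E\tilde r_k=r_k$ and $|\tilde r_k|\le4g_{k-1}+4\Delta_k\le10\Delta_k$. Theorem~\ref{thm:accuracy} gives $|r_k|\le2g_k$. We may thus apply Lemma~\ref{lem:range}, with $B=10\Delta_k$ and $B'=4g_k$, to independent copies of $\tilde r_k(s,a)$. Its output is $\hat r_k(s,a)$. The expected number of copies is at most
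\[
R\coloneqq(5/g_n)^{C_1}\le(2H)^C.
\]
At the last level, $|\hat r_n|\le4g_n\le1/(16H^2)$.

Let $Z_k$ be the sample complexity of $\hat r_k$. Then $Z_0=1=Le^{-g_0}$. By Wald's bound and Theorem~\ref{thm:cost},
\[
Z_k\le R(Z_{k-1}+1+2C_2W_k)\le R\big(Z_{k-1}+3C_2\Gamma_0Le^{-g_k}\big).
\]
Hence
\[
Z_n\le3C_2R\,\Gamma_0L\sum_{k=0}^nR^{n-k}e^{-g_k}.
\]
Put $q\coloneqq1+4H\log R\le CH\log(2H)$. By \eqref{eq:facts}, $R^{n-k}\le\Delta_k^{q-1}$. Since $g_k=g_n\Delta_k$ and $z^qe^{-z}\le q^q$ for $z>0$,
\[
\sum_{k=0}^nR^{n-k}e^{-g_k}\le\Big(\frac q{g_n}\Big)^q\sum_{k=0}^n\frac1{\Delta_k}\le4H\Big(\frac q{g_n}\Big)^q\le\exp(CH\log^2(2H)).\qedhere
\]
\end{proof}

\subsection{Complexity of the Unbiased Estimator}\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work under \eqref{eq:normalization}, with the notation of Definition~\ref{def:final}. Let $D\coloneqq Q^\star-Q_n$ and $\nu\coloneqq\pi_n$. By \eqref{eq:Qk},
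\begin{equation}\label{eq:shaping}
e^{-D(s,a)}\nu(\diff a|s)=e^{V_n(s)-Q^\star(s,a)}\mu(\diff a)=e^{V_n(s)-V^\star(s)}\pi^\star(\diff a|s).
\end{equation}
Integrating gives $T_\nu D=V^\star-V_n$, and so
\[
D=c+\gamma PV^\star-Q_n=r_n+\gamma PT_\nu D.
\]
Thus $D$ is the solution of \eqref{eq:small} with $r=r_n$.

We check the hypotheses of Theorem~\ref{thm:branching}. If $\lambda\le1/(16H)$, then $b=2\lambda\le1/(8H)$ and $|\hat r_0|\le\lambda/H=b/(2H)$, and we can take $W=1$. Otherwise, $|\hat r_n|\le1/(16H^2)=b/(2H)$ by Proposition~\ref{prop:residual}, and a level-$n$ run samples $\nu$. By that proposition and Theorem~\ref{thm:cost}, we can take $W=\exp(CH\log^2(2H))L$.

\emph{Part (iv).} This follows from Theorem~\ref{thm:branching}(ii) and \eqref{eq:shaping}.

\emph{Part (i).} By Lemma~\ref{lem:distribution}(iv), the double sum in \eqref{eq:X} is bounded and has mean $U_n(x)$. By Theorem~\ref{thm:branching}(i), the last term has mean $U^\star(x)-U_n(x)$ and is bounded by $2b$ in absolute value. Hence $X(x)$ is bounded and has mean $U^\star(x)$.

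If $\lambda\le1/(16H)$, then $X(x)$ is sub-Gaussian with parameter $4b^2=16\sigma^2$. Otherwise $\sigma\ge1/(16H)$, and by \eqref{eq:proxy} it is sub-Gaussian with parameter
\[
v+4b^2\le\frac5{64H^2}\le20\sigma^2.
\]
In both cases $\bar X(x)$ is $\sigma^2$-sub-Gaussian.

The last term of \eqref{eq:X} has sample complexity at most $18HW$. If $n\ge1$, then by Theorem~\ref{thm:cost} and $e^{-z}\le24/z^4$, that of the double sum is at most
\[
\sum_{k=1}^nm_kC_2W_k\le C_2\Gamma_0L\sum_{k=1}^n\frac{10H\Delta_k^3}{v}\cdot\frac{24}{(g_n\Delta_k)^4}\le(2H)^C\,\Gamma_0L.
\]
This proves (i) for a sufficiently large universal $C_0$.

\emph{Part (ii).} The average is unbiased and has variance at most $\varepsilon^2$. It uses at most $2\sigma^2/\varepsilon^2$ copies.

\emph{Part (iii).} Average $N\coloneqq\lceil8\sigma^2/\varepsilon^2\rceil\le9\sigma^2/\varepsilon^2$ copies, but stop and return $0$ if more than $8N\Gamma L$ queries would be needed. By the inequalities of Chebyshev and Markov, the result is $\varepsilon$-accurate with probability at least $1-1/8-1/8=3/4$. Take a median of $N'\coloneqq\lceil8\log(1/\delta)\rceil\le10\log(1/\delta)$ independent repetitions. By Hoeffding's inequality, it fails with probability at most $e^{-N'/8}\le\delta$. The number of queries never exceeds $8NN'\Gamma L$, which gives the stated bound.
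\end{proof}

\section{Proofs of Lower Bounds}\label{sec:lower}

The hard instances hide a fraction of order $1/L$ of good actions. Part (i) then follows from a standard change-of-measure argument; see, e.g., \cite{kaufmann}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The ratio $\varepsilon/\sigma$ is unchanged by rescaling, so we may assume \eqref{eq:normalization}. Let $\cS=\{s_0,s_1,s_-,s_+\}$ and $\cA=\{1,\dots,N\}$, and let $\mu$ be uniform. For $\omega\in\{0,1\}^N$, define an MDP as follows.
\begin{itemize}
\item At $s_0$, every action costs $0$ and leads to $s_1$.
\item The states $s_-$ and $s_+$ are absorbing, with costs $0$ and $\lambda/H$ respectively.
\item At $s_1$, action $a$ costs $0$ and leads to $s_-$ if $\omega_a=1$. It costs $\lambda/H$ and leads to $s_+$ if $\omega_a=0$.
\end{itemize}
Then $V^\star(s_-)=0$, $V^\star(s_+)=\lambda$ and $Q^\star(s_1,a)=\lambda(1-\omega_a)$. With $\bar\omega\coloneqq N^{-1}\sum_a\omega_a$, we get
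\[
Q^\star(s_0,1)=\gamma\phi(\bar\omega),\qquad\phi(z)\coloneqq\lambda-\log\big(1+z(L-1)\big).
\]
A query at $(s_1,a)$ reveals the bit $\omega_a$. No other query depends on $\omega$.

\emph{Part (i).} Set
\[
\vartheta\coloneqq\frac{40\varepsilon}{\gamma\sigma}\le1,\qquad p_0\coloneqq\frac1{4L},\qquad p_1\coloneqq\frac{1+\vartheta}{4L}\le\frac12.
\]
Since $1-e^{-\lambda}\ge\frac35\min(1,\lambda)$,
\[
\gamma\phi(p_0)-\gamma\phi(p_1)\ge\gamma\,\frac{(p_1-p_0)(L-1)}{1+p_1(L-1)}\ge\frac{\gamma\vartheta(1-e^{-\lambda})}6\ge\frac{\gamma\vartheta\sigma}{10}=4\varepsilon.
\]
For $i\in\{0,1\}$, let $\PP_i$ be the law under which the bits are i.i.d.\ $p_i$-coins and the algorithm is run on the input $(s_0,1)$. By the law of large numbers, we can choose $N$ so that
\[
\PP_i\big(|\gamma\phi(\bar\omega)-\gamma\phi(p_i)|\ge\varepsilon\big)\le\delta,\qquad i=0,1.
\]
Let $\mathcal G$ be the event that the output exceeds $\gamma(\phi(p_0)+\phi(p_1))/2$. Then $\PP_0(\mathcal G)\ge1-2\delta$ and $\PP_1(\mathcal G)\le2\delta$.

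Let $M\le N$ be the number of distinct bits revealed. Under $\PP_i$, each newly revealed bit is a $p_i$-coin independent of the past. The output is a function of the revealed bits, the auxiliary randomness and the draws from $\mu$. By the chain rule, the relative entropy between the two laws of these data is $\E_0[M]\kl(p_0,p_1)$, where $\kl$ is the binary relative entropy. The data processing inequality and $\delta\le1/8$ give
\[
\E_0[M]\kl(p_0,p_1)\ge\kl(1-2\delta,2\delta)=(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac12\log\frac3{8\delta}\ge\frac14\log\frac1\delta.
\]
On the other hand,
\[
\kl(p_0,p_1)\le\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{\vartheta^2}{2L}.
\]
Hence $\E_0[M]\ge L\log(1/\delta)/(2\vartheta^2)$, which is the stated bound. Since $\E_0$ averages over $\omega$, at least one $\omega$ requires this many expected queries.

\emph{Part (ii).} For $\omega=0$ we have $\pi^\star(\{a\}|s_1)=1/N$. If $\omega_a=1$ and all other bits are $0$, then $\pi^\star(\{a\}|s_1)=L/(L+N-1)$. Run the sampler at $s_1$ on these two MDPs with the same randomness. The executions agree unless $(s_1,a)$ is queried. When $\omega=0$, that query must therefore be made with probability at least $L/(L+N-1)-1/N$. Summing over $a$ shows that the expected number of queries is at least $NL/(L+N-1)-1$. This tends to $L-1$ as $N\to\infty$.
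\end{proof}

\section{Conclusion and Future Work}

For each discount factor in $(0,1)$, the minimax cost of estimating an optimal value in an entropy-regularized MDP on Polish spaces is of order $\sigma^2L\varepsilon^{-2}\log(1/\delta)$. The optimal policy can be sampled exactly with $\cO(L)$ expected queries. Both upper bounds rest on a baseline that is defined by the acceptance probability of a sampler and then corrected by a branching process.

The main open question is whether $\Gamma$ can be replaced by a polynomial in $H$. The lower bound uses rare good actions, so it is also natural to ask whether $L$ can be replaced by a known bound on $\diff\pi^\star/\diff\mu$. Finally, practical use would require much smaller constants and an extension to unbounded costs.

\appendix

\section{Proofs of Technical Lemmas}\label{app:lemmas}

We use the following result of Nacu and Peres \cite[Theorem 2]{nacu}. The uniformity of the constants on closed sets is also proved in that paper.

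\begin{theorem}[Nacu--Peres]\label{thm:np}
Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic on $I$. There is an algorithm that, given i.i.d.\ $p$-coins with unknown $p\in I$, returns an $f(p)$-coin. The number $N$ of coins it uses has exponential tails, uniformly in $p\in I$. In particular, $\sup_{p\in I}\E_pN<\infty$.
\end{theorem}

We apply it to only two fixed functions, so the resulting constants are universal.

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Let $z\coloneqq\E X$, and suppose first that $|z|\le B/4$. Tossing a coin with conditional mean $(1+X/B)/2$ turns a copy of $X$ into a $p$-coin, where $p=(1+z/B)/2\in[3/8,5/8]$. Apply Theorem~\ref{thm:np} on this interval to
\[
f(p)=2p-\tfrac12=\tfrac12+z/B\in[\tfrac14,\tfrac34].
\]
Return $B/2$ if the resulting coin shows $1$, and $-B/2$ otherwise. The output has mean $z$, and the expected number of copies is at most a universal constant $C'\ge2$.

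In general, let $j\coloneqq\lceil\log_2(B/B')\rceil$. Regard $X$ as bounded by $2^jB'$ and halve the bound $j$ times. Each step starts from a bound of at least $2B'\ge4|z|$, so the construction above applies. By Wald's bound, the expected number of copies of $X$ is at most $(C')^j\le(2B/B')^{\log_2C'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Let $t\coloneqq1/\Delta\in(0,1]$. For $0\le z<1$, the binomial series gives
\[
\sum_{j\ge0}z^j\prod_{i=1}^j\Big(1-\frac ti\Big)=(1-z)^{t-1}.
\]
Taking $z=1-e^{-d}$ shows that $\prod_{i=1}^F(1-t/i)$, which lies in $[0,1]$, has mean $e^{-td}$. Tossing a coin whose conditional mean is half of this product turns a copy of $F$ into a $p$-coin, where $p=e^{-d/\Delta}/2\in[1/(2e),1/2]$. Apply Theorem~\ref{thm:np} on this interval to
\[
f(p)=\frac{1-\log(2p)}3=\frac{1+d/\Delta}3\in\Big[\frac13,\frac23\Big].
\]
If $\xi$ is the resulting coin, then $Y\coloneqq\Delta(3\xi-1)$ lies in $[-\Delta,2\Delta]$ and has mean $d$.
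\end{proof}

\end{document}
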